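# Sparse Linear Bandits on Every Symmetric Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known regret bounds for high-dimensional sparse linear bandits are tight for specially constructed action sets, but can be far from the truth on a given one. We determine the optimal regret on every action set that is invariant under permutations and sign changes of the coordinates. For each $s$-sparse parameter we define an explicit complexity. It bounds from below the regret of every policy, even one that knows the parameter up to these symmetries. An index policy with one tuning parameter attains it, up to logarithmic factors and an additive $s\sqrt n$. When $d\ge s^2$, this gives a formula for the minimax regret of each such set that is sharp, up to logarithmic factors, in the sparsity $s$, the dimension $d$ and the horizon $n$. The formula replaces the minimum eigenvalue of the best exploration distribution by a version localised to near-optimal distributions.

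## 1 Introduction

In a sparse linear bandit, the mean reward depends linearly on $d$ features, of which only $s$ matter. For the worst action set, the regret after $n$ rounds is of order $\sqrt{sdn}$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020, Section 24.3). This is vacuous when $d\ge n$.

Hao, Lattimore and Wang (2020) showed that a favourable action set removes the polynomial dependence on $d$. If some distribution over the actions has a second-moment matrix with minimum eigenvalue $C_{\min}$ of constant order, then regret of order $n^{2/3}$ is achievable. For some such sets it is unavoidable. Yet the hypercube allows $s\sqrt n$ (Lattimore et al., 2015).

Hao et al. closed by asking how the shape of the action set governs the regret, whether $C_{\min}$ is the right description of that shape, and what role it plays at long horizons. We answer these questions for symmetric action sets. This class contains the unit ball of every symmetric norm, including the $\ell_p$, Orlicz, Lorentz and top-$k$ norms. It also contains sets on which the known worst-case bounds are attained.

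**Contributions.** First, we prove a finite-time lower bound $\Phi_n(\theta)$ for each symmetric action set and each sparse parameter $\theta$. It compares the loss from ignoring the features not yet found with the cost of finding more of them.

Second, we give an algorithm that matches this bound. It runs LinUCB on the features found so far and pays a quadratic bonus for measuring the others. Given a target $R$, it has regret $\tilde O(R+s\sqrt n)$ on every $\theta$ for which some policy achieves regret $R$ on all signed permutations of $\theta$. This determines the minimax regret of every symmetric parameter class, up to logarithms and the additive term.

Third, for the class of all $s$-sparse parameters with bounded rewards and $d\ge s^2$, we show that the minimax regret is, up to logarithms,

$$
\sup_{\theta,\delta}\ \min\Big\{n\delta,\ W(\theta,\delta)\sqrt{n/C(\theta,\delta)}\Big\}.
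$$

Here $C$ is a minimum eigenvalue and $W$ is a sparse width. Both are computed over the distributions that are $\delta$-optimal for $\theta$.

*Table 1: Regret bounds without logarithmic factors.*

| Source | Regret | Action sets | Matching lower bound |
|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | $\sqrt{sdn}$ | all | worst set |
| Hao et al. (2020) | $C_{\min}^{-2/3}(sn)^{2/3}$ | spanning | worst set, in $n$ |
| Jang et al. (2022) | $C_{\min}^{-1/3}(sn)^{2/3}$ | spanning | worst set |
| Lattimore et al. (2015) | $s\sqrt n$ | hypercube | that set |
| Corollary 4.2 | $\sup_{\theta\in\Theta}\Phi_n(\theta)+s\sqrt n$ | symmetric | each set and symmetric class $\Theta$, up to $s\sqrt n$ |
| Theorem 5.2 | the formula above | symmetric, $d\ge s^2$ | each set |

**Related work.** Jang et al. (2022) closed the gap in $s$ and $C_{\min}$ between the bounds of Hao et al. (2020). Information-directed sampling obtains the better of the $\sqrt{sdn}$ and $(sn)^{2/3}$ rates under a sparse optimal action condition (Hao et al., 2021; Schwartz et al., 2025). These guarantees are optimal in the worst case over action sets.

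The decision-estimation coefficient gives upper and lower bounds for any fixed action set (Foster et al., 2021, 2023). They are separated by a log-covering number, here of order $s\log d$, so they leave the dependence on $s$ undetermined. Instance-optimal results for linear bandits, such as Lattimore and Szepesvári (2017), let $n\to\infty$ with $d$ fixed and do not describe the data-poor regime.

Several of our ingredients have precedents:

- Random signs with a coordinatewise test were used on the hypercube by Lattimore et al. (2015).
- Running a linear bandit on a selected support appears in Carpentier and Munos (2012) and Hao et al. (2020).
- Exchanging regret for information at a fixed rate underlies the algorithm of Foster et al. (2021).
- Lower bounds over permutations of one instance are familiar from best-arm identification (Simchowitz et al., 2017).
- Our harmonic weights are a smooth form of the random subsets of growing size used by Katz-Samuels and Jamieson (2020).
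- Comparing with an environment in which one entry is deleted is standard in adaptive sensing (Arias-Castro et al., 2013).

## 2 Problem setting

The learner knows a compact set $\mathcal A\subset\mathbb R^d$ and a horizon $n\ge2$. In round $t$ it selects $A_t\in\mathcal A$ and observes

$$
Y_t=\langle A_t,\theta\rangle+\eta_t,
$$

where the $\eta_t$ are independent standard Gaussians. With $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$, the regret is

$$
R_\theta(n)=n\,h(\theta)-\mathbb E\sum_{t=1}^n\langle A_t,\theta\rangle .
$$

A subset of $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The *orbit* of $\theta$ is the set of its signed permutations.

Throughout, $\mathcal A$ is symmetric and scaled so that $\max_{a\in\mathcal A}\|a\|_\infty=1$. It need not be convex or finite. Then $h$ is a norm, $h(\theta)\ge\|\theta\|_\infty$, and setting coordinates to zero does not increase $h$. The parameter belongs to

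$$
\Theta_s=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ h(\theta)\le1\},\qquad 1\le s\le d/2 .
$$

For $\Theta\subseteq\Theta_s$, the minimax regret is $R_n^*(\Theta)=\inf_\pi\sup_{\theta\in\Theta}R_\theta(n)$, where the infimum is over all policies.

**Notation.** We write $L=\log(8nd)$, $[j]=\{1,\dots,j\}$ and $[k,j]=\{k,\dots,j\}$. Note that $\sum_{i\le d}1/i\le L$ and $1+\log_2s\le2L$. The restriction of a vector $x$ to $S$ is $x_S$, padded with zeros when needed. The principal submatrix of $V$ on $S$ is $V_S$. Finally,

$$
C_{\min}=\max_\mu\sigma_{\min}\big(\mathbb E_{A\sim\mu}[AA^\top]\big),
$$

where $\mu$ ranges over distributions on $\mathcal A$.

## 3 Lower bound for every parameter

In this section $s=\|\theta\|_0$. By symmetry we may take $\theta_1\ge\dots\ge\theta_s>0$, with all other coordinates zero. A set $S\subsetneq[s]$ represents the entries that the learner has located.

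**Definition 3.1.** For $S\subsetneq[s]$, $a\in\mathcal A$ and $u\in[d]$, let

$$
r_S(a)=h(\theta)-\langle a,\theta_S\rangle,\qquad
q_{S,u}(a)=\frac1u\max_{U\subseteq[d]\setminus S,\ |U|\le u}\|a_U\|_2^2,
$$

$$
g_S=\min_{a\in\mathcal A}r_S(a),\qquad
\rho_S(u)=\inf_{a:\,q_{S,u}(a)>0}\frac{r_S(a)}{q_{S,u}(a)} .
$$

Let $k$ be the smallest element of $[s]\setminus S$. For $j\in[k,s]$, set

$$
N_j=|S\cap[k,j]|,\qquad u_j=\Big\lceil d\,\frac{N_j+1}{j-k+1}\Big\rceil\le d .
$$

The complexity of $\theta$ is

$$
\Phi_n(\theta)=\max_{S\subsetneq[s]}\ \min\Big\{n\,g_S,\ \min_{j\in[k,s]}\frac{\rho_S(u_j)}{\theta_j^2}\Big\}.
$$

We give $\Phi_n$ the same value on the whole orbit of $\theta$, and set $\Phi_n(0)=0$.

**Remark 3.2.** Playing $a$ with random signs outside $S$ has expected regret $r_S(a)$. So $ng_S$ is the cost of never finding another entry.

The ratio $\rho_S(u)$ is the least regret per unit of precision on each of $u$ unexplored coordinates. A random set of $u_j$ coordinates contains, on average, about one more of the entries $k,\dots,j$ than $S$ does. Detecting them takes precision $\theta_j^{-2}$. The inner minimum is therefore the cost of the cheapest improvement on $S$.

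On the hypercube, for instance, $\Phi_n(\theta)$ is within a factor two of $\max_k\min\{n,\theta_k^{-2}\}\sum_{j\ge k}\theta_j$.

**Theorem 3.3.** For every symmetric $\mathcal A$, every $\theta\in\Theta_s$ and every policy, there is a $\vartheta$ in the orbit of $\theta$ with

$$
R_\vartheta(n)\ge2^{-16}L^{-3}\,\Phi_n(\theta)-1 .
$$

The proof uses the fact that locating more entries, or larger ones, cannot hurt by much. Write $D\preceq S$ if $|D\cap[j]|\le|S\cap[j]|$ for all $j$.

**Lemma 3.4.** If $D\preceq S\subsetneq[s]$, then $g_D\ge g_S$ and $\rho_D(u)\ge\rho_S(u)/2$ for all $u$.

*Proof.* Let $\phi$ send the $i$-th smallest element of $D$ to the $i$-th smallest element of $S$. Then $\theta_{\phi(j)}\ge\theta_j$.

Given $a\in\mathcal A$, rearrange its absolute values into $a'\in\mathcal A$ as follows. Put $|a_j|$ at position $\phi(j)$ for $j\in D$. Fill the rest of $S$ with the smallest remaining values, and put the others outside $S$.

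Then $r_S(a')\le r_D(a)$. Since $|S|\le d/2$, at least the larger half of the values outside $D$ is placed outside $S$. Hence $q_{S,u}(a')\ge q_{D,u}(a)/2$, and both claims follow. ∎

*Proof of Theorem 3.3.* We show that a policy with small regret is unlikely to get past the set $S$ that attains $\Phi_n(\theta)$.

**Step 1: construct a random instance.** Fix this $S$, write $\Phi=\Phi_n(\theta)$, and put

$$
\lambda=\frac1{32L},\qquad\alpha=\frac1{128L^2},\qquad b=\frac{\alpha\lambda\Phi}4=2^{-14}L^{-3}\Phi .
$$

We may assume $b\ge2$, since otherwise the bound is negative. Draw distinct positions $J_1,\dots,J_s\in[d]$ uniformly, and draw independent uniform signs $\xi_1,\dots,\xi_s$. Run the policy on

$$
\vartheta=\sum_j\xi_j\theta_je_{J_j}.
$$

It suffices to show that $\mathbb E R_\vartheta(n)\ge b/4-1$.

**Step 2: track the entries that have been measured.** Define

$$
\Lambda_{t,i}=\sum_{t'\le t}A_{t',i}^2,\qquad
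D_t=\{j\in[s]:\theta_j^2\Lambda_{t,J_j}\ge\lambda\},
$$

$$
r_t=h(\theta)-\sum_{j\in D_{t-1}}\xi_j\theta_jA_{t,J_j}\in[0,2].
$$

Let $\tau$ be the largest $t\le n$ such that $D_{t-1}\preceq S$ and $\sum_{t'<t}r_{t'}\le b$. Both conditions hold for all $t\le\tau$, and $\sum_{t\le\tau}r_t\le b+2\le2b$.

For $t\le\tau$, symmetry and Lemma 3.4 give

$$
r_t\ge\frac\Phi n\qquad\text{and}\qquad\sum_{i\in U}A_{t,i}^2\le\frac{2u_j\,r_t}{\theta_j^2\,\Phi}. \tag{1}
$$

The second inequality holds for every $j\in[k,s]$ and every set $U$ of at most $u_j$ coordinates that avoids $\{J_l:l\in D_{t-1}\}$.

Let $M_{t,j}=\theta_j\sum_{t'\le t}A_{t',J_j}\eta_{t'}$. Let $\mathcal E$ be the event that $|M_{t,j}|\le1/4$ whenever $j\notin D_t$. By Lemma B.2,

$$
\mathbb P(\mathcal E^c)\le2se^{-1/(32\lambda)}\le\frac1{8n}.
$$

The following claims are proved in Appendices A.1 and A.2. The first says that unmeasured entries cannot be exploited much. The second says that adaptivity helps little in deciding where to measure.

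**Claim 3.5.** $\ \mathbb ER_\vartheta(n)\ge\frac12\mathbb E\sum_{t\le\tau}r_t-\frac18$.

**Claim 3.6.** For $j\in[k,s]$, $\ \mathbb P(\{j\in D_\tau\}\cap\mathcal E)\le8\alpha\,\dfrac{N_j+1}{j-k+1}$.

**Step 3: show that $D_\tau\preceq S$ is likely.** Put $X_j=|D_\tau\cap[k,j]|$. Since $[k-1]\subseteq S$, we have $D_\tau\preceq S$ unless $X_j\ge N_j+1$ for some $j\ge k$. Summing Claim 3.6, and using that $N_j$ is nondecreasing, gives

$$
\mathbb E[X_j\mathbf 1_{\mathcal E}]\le8\alpha L(N_j+1).
$$

For each integer $0\le m\le\log_2s$, let $j_m$ be the largest $j$ with $N_j+1<2^{m+1}$. If $X_j\ge N_j+1$ and $2^m\le N_j+1<2^{m+1}$, then $X_{j_m}\ge2^m$. By Markov's inequality, this last event occurs together with $\mathcal E$ with probability at most $16\alpha L$. There are at most $2L$ values of $m$, so

$$
\mathbb P(D_\tau\not\preceq S)\le32\alpha L^2+\mathbb P(\mathcal E^c)\le\tfrac12 .
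$$

**Step 4: conclusion.** Suppose $D_\tau\preceq S$. If $\tau<n$, then $\sum_{t\le\tau}r_t>b$ by the definition of $\tau$. If $\tau=n$, then $\sum_{t\le\tau}r_t\ge\Phi\ge b$ by (1). Thus $\mathbb E\sum_{t\le\tau}r_t\ge b/2$, and Claim 3.5 completes the proof. ∎

## 4 Matching upper bound

The algorithm keeps a set $S$ of coordinates that have tested as nonzero. It scores an action by an upper confidence bound on the reward from $S$, plus a bonus for the precision the action adds elsewhere. It randomises the signs outside $S$, so undiscovered entries act as centred noise.

The bonus weights coordinate $i$ by $1/i$. After a random relabelling, this makes the algorithm search random subsets of every size at once, at only a logarithmic cost.

> **Algorithm 1: LinUCB with a precision bonus**
>
> **Input:** $n$, $\mathcal A$ and a budget $B>0$.
>
> Relabel the coordinates by a uniformly random permutation. Set $\gamma=10^5L^3B$, $S=\emptyset$, $V=I_d$ and $z=0$.
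>
> For $t=1,\dots,n$:
>
> 1. Choose $x_t\in\mathcal A$ to maximise
> $$\langle a_S,V_S^{-1}z_S\rangle+4\sqrt{|S|L}\,\|a_S\|_{V_S^{-1}}+\gamma\sum_{i\notin S}\frac{a_i^2}{i\,V_{ii}} .$$
> 2. Give each coordinate of $x_t$ outside $S$ an independent uniform sign. Play the result $A_t$ and observe $Y_t$.
> 3. Update $V\leftarrow V+A_tA_t^\top$ and $z\leftarrow z+Y_tA_t$.
> 4. Add to $S$ every $i\notin S$ with $z_i^2>6LV_{ii}$.

**Theorem 4.1.** For every symmetric $\mathcal A$ and every $\theta\in\Theta_s$ with $\Phi_n(\theta)\le B$, Algorithm 1 satisfies

$$
R_\theta(n)\le3\cdot10^5L^5B+12Ls\sqrt n+6 .
$$

The proof is in Appendix A.3. Combining the two theorems gives the main result.

**Corollary 4.2.** There is a universal constant $c$ such that the following hold for every symmetric $\mathcal A$.

(a) For every symmetric class $\Theta\subseteq\Theta_s$, with $\Phi^*=\sup_{\theta\in\Theta}\Phi_n(\theta)$,

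$$
\frac{\Phi^*}{cL^3}-1\ \le\ R_n^*(\Theta)\ \le\ cL^5\Phi^*+cLs\sqrt n .
$$

(b) Let $R\ge1$ and $B=2^{17}L^3R$. Suppose that $\theta\in\Theta_s$ and that some policy has regret at most $R$ on the whole orbit of $\theta$. Then Algorithm 1 has regret at most $cL^8R+cLs\sqrt n$ on $\theta$.

*Proof.* For (a), note that $\Theta$ is a union of orbits, and take $B=\Phi^*$. For (b), Theorem 3.3 gives $\Phi_n(\theta)\le2^{16}L^3(R+1)\le B$. ∎

**Remark 4.3.** The competing policy in (b) may be designed for $\theta$ and may know all of its magnitudes. Algorithm 1 uses neither these magnitudes nor $s$. The parameter class enters only through the number $B$.

**Remark 4.4.** Part (a) covers minimum signal conditions. Since $u_k=d$, Lemma 3.4 with $D=\emptyset$ gives $\rho_S(u_k)\le2\rho_\emptyset(d)\le2/C_{\min}$. If every nonzero entry has magnitude at least $\nu$, then $\Phi_n(\theta)\le2/(\nu^2C_{\min})$. The formula for $\Phi^*$ also covers the sets on which this estimate is loose.

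## 5 An explicit minimax rate

For the full class $\Theta_s$, the complexity reduces to two geometric quantities.

**Definition 5.1.** Let $\theta$ have support $H$ with $|H|<s$, let $h(\theta)\le1$, and let $\delta\in(0,1]$. Write $\Delta(a)=h(\theta)-\langle a,\theta\rangle$. Let $T_m(a)$ be the sum of the $m$ largest values of $|a_i|$ over $i\notin H$. Define

$$
C(\theta,\delta)=\max_\mu\ \sigma_{\min}\big(\mathbb E_\mu[A_{H^c}A_{H^c}^\top]\big),\qquad
W(\theta,\delta)=\max_\mu\ \mathbb E_\mu\big[T_{s-|H|}(A)\big].
$$

The matrix is indexed by $H^c$, and both maxima are over distributions on $\mathcal A$ with $\mathbb E_\mu[\Delta(A)]\le\delta$. Taking the supremum over all such pairs, let

$$
\Psi_n=\sup_{\theta,\delta}\ \min\Big\{n\delta,\ W(\theta,\delta)\sqrt{\frac n{C(\theta,\delta)}}\Big\}.
$$

A learner that loses at most $\delta$ per round can resolve new coordinates to accuracy about $(nC)^{-1/2}$. The width $W$ converts this accuracy into reward.

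**Theorem 5.2.** For every symmetric $\mathcal A$,

$$
\frac{\Psi_n}{64L}\le\sup_{\theta\in\Theta_s}\Phi_n(\theta)\le3\Psi_n .
$$

If also $s^2\le d$, then for a universal constant $c$ and every $n\ge2$,

$$
\frac{\Psi_n}{cL^4}-1\ \le\ R_n^*(\Theta_s)\ \le\ cL^5\Psi_n .
$$

The proof is in Appendix A.4.

**Remark 5.3.** We have $C(0,\delta)=C_{\min}$. In general, mixing an optimal action with the best exploration distribution gives $C(\theta,\delta)\ge\delta C_{\min}/2$. Together with $W\le s$, this yields

$$
\Psi_n\le(2/C_{\min})^{1/3}(sn)^{2/3}. \tag{2}
$$

The rate of Jang et al. (2022) thus corresponds to the least favourable behaviour of both $C$ and $W$.

## 6 Examples

**Proposition 6.1.** Let $2\le s\le\sqrt d$. For each set below, $\Psi_n$ equals the minimum of $n$ and the stated expression, up to universal constants. Theorem 5.2 then gives the minimax regret up to logarithms.

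(a) For the unit ball $B_p$ of $\ell_p$, with $1\le p\le\infty$:

$$
s^{1-1/p}\,d^{1/\max\{p,2\}}\sqrt n .
$$

(b) For $\{a\in\{-1,0,1\}^d:\|a\|_0=m\}\cup\{\pm\kappa\}^d$, with $0<\kappa\le1/2$ and $s\le m\le\kappa^2d$:

$$
\min\big\{(sn/\kappa)^{2/3},\ s\sqrt{dn/m}\big\}.
$$

(c) For $B_p\cup\{\pm\frac12\}^d$, with $2\le p<\infty$:

$$
s\sqrt n+\min\Big\{(sn)^{\frac{2p-2}{3p-2}},\ s^{1-1/p}d^{1/p}\sqrt n\Big\}.
$$

The calculations are in Appendix A.5. Part (a) recovers the familiar rates $\sqrt{dn}$, $\sqrt{sdn}$ and $s\sqrt n$ at $p=1,2,\infty$.

The set in (b) is a symmetric variant of the hard instance of Hao et al. (2020), and it has $C_{\min}=\kappa^2$ for every $m$. For $m=s$ its rate is

$$
\min\big\{n,\ C_{\min}^{-1/3}(sn)^{2/3},\ \sqrt{sdn}\big\}.
$$

So at long horizons the worst-case rate is the same for all $C_{\min}\in[s/d,1/4]$. For $m$ of order $\kappa^2d$, the same value of $C_{\min}$ allows $s\sqrt{n/C_{\min}}$ at every horizon.

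In (c), $C_{\min}=1/4$ once $d\ge2^p$. Yet the data-poor exponent of $n$ takes every value in $[1/2,2/3)$ as $p$ varies.

## 7 Discussion

On a symmetric action set, the regret is governed by the information available from near-optimal distributions. A global quantity such as $C_{\min}$ misses this. For example, the set in Proposition 6.1(b) with $\kappa=1/2$ and $m=s$ has its convex hull between $[-\frac12,\frac12]^d$ and $[-1,1]^d$. Its regret can still exceed that of either cube by a polynomial factor.

The results have three limitations.

- The additive $s\sqrt n$ pays for a dense linear bandit on the support. We do not determine the regret below that level. For the class $\Theta_s$ this matters only when $s^2>d$.
- We have not optimised the logarithmic factors. Algorithm 1 never enumerates supports, but we do not claim that its maximisation step takes polynomial time for general $\mathcal A$.
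- Both kinds of symmetry are used. Sets without sign symmetry, such as sets of rankings, are not covered. Without permutation symmetry, other search strategies become relevant: Maiti et al. (2026) show that estimating the norm of a block of coordinates gives polynomial savings on unions of balls.

## A Proofs of the theorems and claims

### A.1 Proof of Claim 3.5

The regret in round $t$ is nonnegative and equals

$$
r_t-\sum_{j\notin D_{t-1}}\xi_j\theta_jA_{t,J_j}.
$$

Changing the signs of $A_t$ to agree with those of the unmeasured entries gives another action. Its reward is at most $h(\theta)$, so

$$
\sum_{j\notin D_{t-1}}\theta_j|A_{t,J_j}|\le r_t. \tag{3}
$$

Fix $t$ and $j$. Let $\mathcal H$ be the $\sigma$-algebra generated by all positions, all signs except $\xi_j$, and $(A_1,Y_1,\dots,Y_{t-1},A_t)$. The event $\{t\le\tau,\ j\notin D_{t-1}\}$ belongs to $\mathcal H$, because $r_1,\dots,r_{t-1}$ do not involve $\xi_j$ when $j\notin D_{t-1}$.

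By Bayes' rule, the conditional log-odds of $\xi_j$ are

$$
2\theta_j\sum_{t'<t}A_{t',J_j}\Big(Y_{t'}-\sum_{l\ne j}\xi_l\theta_lA_{t',J_l}\Big)
=2\big(M_{t-1,j}+\xi_j\theta_j^2\Lambda_{t-1,J_j}\big).
$$

On $\mathcal E\cap\{j\notin D_{t-1}\}$, this gives $|\mathbb E[\xi_j\mid\mathcal H]|\le\tanh(1/4+\lambda)\le1/2$. Hence, whenever $j\notin D_{t-1}$,

$$
|\mathbb E[\xi_j\mid\mathcal H]|\le\tfrac12+\tfrac12\mathbf 1_{\mathcal E^c}.
$$

Apply the tower rule for each $j$, and then use (3) and $r_t\le2$:

$$
\mathbb E\Big[\mathbf 1\{t\le\tau\}\sum_{j\notin D_{t-1}}\xi_j\theta_jA_{t,J_j}\Big]
\le\tfrac12\mathbb E[\mathbf 1\{t\le\tau\}\,r_t]+\mathbb P(\mathcal E^c).
$$

Summing over $t$ and discarding the regret after round $\tau$ proves the claim. ∎

### A.2 Proof of Claim 3.6

Fix $j\ge k$ and condition on $(J_l,\xi_l)_{l\ne j}$. Then $J_j$ is uniform on the set $F$ of the $d-s+1\ge d/2$ free coordinates. Let $\mathbb Q$ be the law of the history when entry $j$ is deleted from $\vartheta$.

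Define $D_t^-$, $r_t^-$ and $\tau^-$ as in Step 2, with the same constant $h(\theta)$, but never admitting $j$ to $D_t^-$. These are functions of the history and do not depend on $(J_j,\xi_j)$. Inequality (1) holds for them too, as does $\sum_{t\le\tau^-}r_t^-\le2b$.

For $i\in F$, let $t_i$ be the first $t$ with $\theta_j^2\Lambda_{t,i}\ge\lambda$, or $\infty$ if there is none. By (1), every $U\subseteq F$ with $|U|\le u_j$ satisfies

$$
\sum_{i\in U}\theta_j^2\Lambda_{\tau^-,i}\le\frac{4u_jb}{\Phi}=\alpha\lambda u_j .
$$

Each $i$ with $t_i\le\tau^-$ contributes at least $\lambda$ to such a sum. Since $\alpha<1$, there are fewer than $u_j$ such coordinates. Taking $U$ to be all of them shows that, for every history,

$$
|\{i\in F:t_i\le\tau^-\}|\le\alpha u_j. \tag{4}
$$

Now condition also on $J_j=i$ and on $\xi_j$, and call the resulting law $\mathbb P_i$. The two versions of $D_{t-1}$ and $r_t$ agree for $t\le t_i$. Hence $j\in D_\tau$ if and only if $t_i\le\tau^-$.

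The event $\{t_i=t\le\tau^-\}$ is determined by $(A_1,Y_1,\dots,Y_{t-1},A_t)$. The likelihood ratio of $\mathbb P_i$ to $\mathbb Q$ for these variables is

$$
\exp\big(\xi_jM_{t-1,j}+\tfrac12\theta_j^2\Lambda_{t-1,i}\big).
$$

On $\mathcal E\cap\{t_i=t\}$ it is at most $e^{1/4+\lambda/2}\le2$. Changing measure on the set where this ratio is at most two, and summing over $t$, gives

$$
\mathbb P_i(\{j\in D_\tau\}\cap\mathcal E)\le2\,\mathbb Q(t_i\le\tau^-).
$$

By (4), the average of the right side over $i\in F$ is at most $4\alpha u_j/d$. Finally, $u_j\le2d(N_j+1)/(j-k+1)$. ∎

### A.3 Proof of Theorem 4.1

We may assume $s=\|\theta\|_0\ge1$. Let $\vartheta$ be the parameter after relabelling. As before, $\theta_1\ge\dots\ge\theta_s$ are its nonzero magnitudes and $J_1,\dots,J_s$ are their positions.

Let $S_t$ be the selected set at the start of round $t$. Write $b_t(a)=\gamma\sum_{i\notin S_t}a_i^2/(iV_{ii})$ for the bonus in that round, and put $r_t(a)=h(\vartheta)-\langle a,\vartheta_{S_t}\rangle\in[0,2]$. Because of the random signs,

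$$
R_\theta(n)=\mathbb E\sum_t r_t(x_t).
$$

**Step 1: three good events.** Each of the following fails with probability at most $1/n$.

*(i) The tests are accurate.* While $i\notin S_t$, write $A_{t,i}=\sigma_t|x_{t,i}|$, where $\sigma_t$ is the random sign. Put $\zeta_t=\sigma_t(Y_t-A_{t,i}\vartheta_i)$. The mean reward from the other coordinates lies in $[-1,1]$ and, given the past, is independent of $\sigma_t$. So $\zeta_t$ is conditionally sub-Gaussian with variance proxy $2$.

Apply Lemma B.1 with covariates $|x_{t,i}|\mathbf 1\{i\notin S_t\}$ and failure probability $1/(nd)$. Whenever a coordinate $i$ is tested,

$$
\big(z_i-\vartheta_i(V_{ii}-1)\big)^2\le6LV_{ii}.
$$

Thus $S_t\subseteq\operatorname{supp}(\vartheta)$ for all $t$. An unselected coordinate satisfies $|\vartheta_i|V_{ii}\le2\sqrt{6LV_{ii}}+1$. Therefore, at the start of round $t$,

$$
\vartheta_i^2V_{ii}\le35L\qquad\text{for all }i\notin S_t. \tag{5}
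$$

*(ii) The confidence bounds are valid.* Fix a nonempty $T\subseteq[d]$. While $S_t\subseteq T$, the residual $Y_t-\langle A_t,\vartheta_T\rangle$ is the sum of $\eta_t$ and a symmetric variable in $[-1,1]$, given the past and the signs on $T$. It is therefore sub-Gaussian with variance proxy $2$.

Apply Lemma B.1 to these rounds with failure probability $n^{-1}(2d)^{-|T|}$. These probabilities sum to at most $1/n$ over all $T$. We have $\det V_T\le(1+n)^{|T|}$ and $\|\vartheta_T\|_2\le\sqrt{|T|}$. The selected set only grows, so we may take $T=S_t$ at the start of round $t$. This gives

$$
\|V_T^{-1}z_T-\vartheta_T\|_{V_T}\le\sqrt{6|T|L}+\sqrt{|T|}\le4\sqrt{|T|L}. \tag{6}
$$

*(iii) The labels are evenly spread.* Consider the set of zero coordinates, and the sets of entries with ranks in $[k,j]$ for $k\le j\le s$. For each such set and each $u\in[d]$, the number of its members with label at most $u$ is hypergeometric. By Lemma B.3, every one of these counts with mean at least $24L$ is at least half its mean, except with probability $d^3e^{-3L}\le1/n$.

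We work on these three events from now on. Their failure adds at most $6$ to the regret.

**Step 2: the precisions stay balanced.** We claim that at the start of each round $t$,

$$
iV_{ii}\le i'V_{i'i'}+i\qquad\text{for all }i<i'\text{ outside }S_t. \tag{7}
$$

This holds initially. If $iV_{ii}\le i'V_{i'i'}$ before a round, then (7) holds after it, because $A_{t,i}^2\le1$.

Otherwise $i'$ has the strictly larger weight in the bonus. Then $|x_{t,i'}|\ge|x_{t,i}|$, or else swapping these two coordinates would increase the objective. So $iV_{ii}-i'V_{i'i'}$ does not increase, and (7) is preserved.

**Step 3: the bonus pays for the regret of some action.** We claim that in every round

$$
\min_{a\in\mathcal A}\big(r_t(a)-b_t(a)\big)\le B/n. \tag{8}
$$

Let $S\subseteq[s]$ be the set of ranks of the entries in $S_t$. If $S=[s]$ or $ng_S\le B$, then (8) follows from $b_t\ge0$.

Otherwise, $\Phi_n(\theta)\le B$ yields a $j\in[k,s]$ with $\rho_S(u_j)\le B\theta_j^2$. The infimum defining $\rho_S$ is attained, because $g_S>0$ and $\mathcal A$ is compact. By symmetry there is an action $a$ with

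$$
r_t(a)\le B\theta_j^2\,q_{u_j}(a), \tag{9}
$$

where $q_u$ is defined as in Definition 3.1 using the coordinates outside $S_t$.

We first find an undiscovered entry with a small label. Let $u=\min\{d,\lceil24L\rceil u_j\}$. There is an $l\in[k,j]\setminus S$ with $J_l\le u$. Indeed, if $u=d$ we can take $l=k$. If $u<d$, the number of $l\in[k,j]$ with $J_l\le u$ has mean at least $24L(N_j+1)$. By (iii) it exceeds $N_j$, so one such $l$ is not in $S$.

Put $J=J_l$ and $I=[J]\setminus S_t$. Then

$$
\frac J{48L}\le|I|\le25Lu_j .
$$

The first inequality follows from $J\in I$ when $J<48L$. For larger $J$, it follows from (iii) applied to the zero coordinates.

By (7), (5) and $\theta_l\ge\theta_j$, every $i\in I$ satisfies

$$
iV_{ii}\le2JV_{JJ}\le70LJ/\theta_j^2 .
$$

Permute the coordinates of $a$ outside $S_t$ so that the $|I|$ largest in magnitude lie on $I$. Call the result $a'$. Since $q_u$ is nonincreasing in $u$ and $uq_u$ is nondecreasing, $q_{|I|}(a)\ge q_{u_j}(a)/(25L)$. Together with (9), this gives

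$$
b_t(a')\ge\frac{\gamma\theta_j^2}{70LJ}\,|I|\,q_{|I|}(a)
\ge\frac{\gamma\theta_j^2}{84000L^3}\,q_{u_j}(a)\ge r_t(a)=r_t(a').
$$

This proves (8).

**Step 4: sum over the rounds.** Let $w_t$ be the norm $\|(x_t)_{S_t}\|_{V_{S_t}^{-1}}$ used in round $t$. By (6) and the choice of $x_t$, every action $a$ satisfies

$$
r_t(x_t)\le r_t(a)-b_t(a)+b_t(x_t)+8\sqrt{sL}\,w_t .
$$

Using (8) and $r_t\le2$, we obtain

$$
r_t(x_t)\le B/n+b_t(x_t)+8\sqrt{sL}\min\{1,w_t\}.
$$

The potential inequality of Lemma B.1, applied to each coordinate, gives

$$
\sum_tb_t(x_t)\le\gamma\sum_{i\le d}\frac{2L}{i}\le2\gamma L^2 .
$$

Next,

$$
w_t^2=\max\{2\langle A_t,y\rangle-y^\top Vy:\ \operatorname{supp}(y)\subseteq S_t\}.
$$

This can only increase if $S_t$ is replaced by $\operatorname{supp}(\vartheta)$. The potential inequality on that fixed support gives $\sum_t\min\{1,w_t^2\}\le2sL$. By Cauchy–Schwarz,

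$$
\sum_tr_t(x_t)\le B+2\gamma L^2+12Ls\sqrt n .
$$

Substituting $\gamma$ and adding the contribution of the failure events proves the theorem. ∎

### A.4 Proof of Theorem 5.2

**Step 1: reduce distributions to single actions.** In Definition 5.1, put $v(a)=\|a_{H^c}\|_2^2/(d-|H|)$. Averaging $\mu$ over signed permutations of $H^c$ preserves $\mathbb E_\mu\Delta$. It turns the matrix into $\mathbb E_\mu[v]$ times the identity. Hence $C(\theta,\delta)=\max_\mu\mathbb E_\mu[v]$.

For any continuous $f\ge0$,

$$
\max_a\frac{\delta f(a)}{\delta+\Delta(a)}\ \le\ \max_{\mu:\,\mathbb E_\mu\Delta\le\delta}\mathbb E_\mu f\ \le\ 2\max_a\frac{\delta f(a)}{\delta+\Delta(a)}. \tag{10}
$$

For the first inequality, play $a$ with probability $\delta/(\delta+\Delta(a))$ and an optimal action otherwise. The second follows from $\mathbb E_\mu[\delta+\Delta]\le2\delta$.

**Step 2: bound $\Phi_n$ from above.** Take a sorted $\theta\in\Theta_s$ and a set $S$ as in Definition 3.1 with $g_S>0$. Let $H=[k-1]\subseteq S$ and $\delta=g_H\in[g_S,1]$. Evaluate $C$, $W$ and $\Delta$ at $(\theta_H,\delta)$.

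Then $r_H=\delta+\Delta$ and $q_{H,d}\ge v/2$. By Lemma 3.4 and (10),

$$
\rho_S(d)\le2\rho_H(d)\le8\delta/C .
$$

An action $a$ that is optimal for $\theta$ satisfies

$$
\delta+\Delta(a)=\langle a,\theta-\theta_H\rangle\le\theta_kT_{s-|H|}(a).
$$

So (10) gives $W\ge\delta/\theta_k$. Since $u_k=d$, the contribution of $S$ to $\Phi_n(\theta)$ is at most

$$
\min\Big\{n\delta,\frac{8W^2}{\delta C}\Big\}\le\min\Big\{n\delta,\ \sqrt8\,W\sqrt{n/C}\Big\}\le3\Psi_n .
$$

**Step 3: construct a parameter with large $\Phi_n$.** Take a pair $(\theta,\delta)$ from Definition 5.1, and let $\psi=\min\{n\delta,W\sqrt{n/C}\}$. Multiplying $\theta$ and $\delta$ by the same positive number changes neither $C$ nor $W$. Keeping the number $\psi$ fixed, we rescale so that $\delta=\psi/(2n)\le1/2$. This makes $h(\theta)\le1/2$.

Let

$$
\omega_m=\max_a\frac{T_m(a)}{\delta+\Delta(a)} .
$$

Then $\omega_0=0$, and $\omega_{s-|H|}\ge W/(2\delta)$ by (10). Starting from $m=s-|H|$, replace $m$ by $\lfloor m/2\rfloor$ until

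$$
\omega_{\lfloor m/2\rfloor}\le\Big(1-\frac1{4L}\Big)\omega_m .
$$

This stops at some $m\ge1$ after at most $2L$ replacements. Hence

$$
\omega_m\ge\Big(1-\frac1{4L}\Big)^{2L}\omega_{s-|H|}\ge\frac W{4\delta}.
$$

Form $\theta'$ from $\theta$ by adding $m$ new entries equal to $\varepsilon=1/\omega_m$. By symmetry,

$$
h(\theta')=h(\theta)+\max_a\big(\varepsilon T_m(a)-\Delta(a)\big)=h(\theta)+\delta\le1,
$$

so $\theta'\in\Theta_s$.

Sort $\theta'$, breaking ties so that the new entries are consecutive. Let $S$ contain all the old entries and the second, fourth, sixth, … new ones. Then $k$ is the rank of the first new entry. For every $j\ge k$ we have $\theta_j'\le\varepsilon$ and $j-k+1\le2N_j+1$, so $u_j\ge d/2$.

In the original coordinates, the quantities of Definition 3.1 for $\theta'$ satisfy

$$
r_S(a)\ge\delta+\Delta(a)-\varepsilon T_{\lfloor m/2\rfloor}(a)\ge\frac{\delta+\Delta(a)}{4L},
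$$

$$
q_{S,u_j}(a)\le2v(a)\le\frac{2C(\delta+\Delta(a))}{\delta}.
$$

It follows that $ng_S\ge\psi/(8L)$. Since $W^2/C\ge\psi^2/n$, we also have

$$
\frac{\rho_S(u_j)}{(\theta'_j)^2}\ge\frac{\delta}{8LC}\cdot\frac{W^2}{16\delta^2}\ge\frac{\psi}{64L}.
$$

Thus $\Phi_n(\theta')\ge\psi/(64L)$. This proves the first statement.

**Step 4: absorb the additive term.** At $\theta=0$ and $\delta=1$, the $s$ largest magnitudes of any action sum to at most $W$. Each remaining magnitude is at most $W/s$. If $s^2\le d$, then

$$
C\le W^2\Big(\frac1d+\frac1{s^2}\Big)\le\frac{2W^2}{s^2}.
$$

So $\Psi_n\ge\min\{n,s\sqrt{n/2}\}$. The second statement now follows from Corollary 4.2(a) and $R_n^*\le2n$. ∎

### A.5 Proof of Proposition 6.1

For $a\in B_p$, write $y=\|a_{H^c}\|_p$. Then $T_{s-|H|}(a)\le s^{1-1/p}y$.

**(a)** Replace $a_{H^c}$ by a vector of the same $\ell_p$ norm, chosen flat if $p\ge2$ and one-sparse if $p<2$. This keeps $\Delta$ unchanged and gives $v\ge y^2d^{-2/\max\{p,2\}}$. By Jensen's inequality,

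$$
W/\sqrt C\le s^{1-1/p}d^{1/\max\{p,2\}}.
$$

Equality holds at $\theta=0$ and $\delta=1$.

**(b)** For every $\theta$ in Definition 5.1, some $m$-sparse sign vector is optimal. So $C\ge(m-|H|)/d$, while $W\le s-|H|$. This gives $W/\sqrt C\le s\sqrt{d/m}$. Together with (2), it proves the upper bound.

For the lower bound, take $\theta=e_1$. Then $W=s-1$. The dense actions have gap at least $1/2$, so $C\le2m/d+2\delta\kappa^2$. Now choose $\delta=\min\{1,(s/\kappa)^{2/3}n^{-1/3}\}$.

**(c)** Let $a$ attain the maximum over actions in (10) for $f=T_{s-|H|}$, and put $w=\delta/(\delta+\Delta(a))$.

If $a$ is a vertex of the cube, then $W\le ws$ and $C\ge w/4$. Hence $W/\sqrt C\le2s$.

If $a\in B_p$, then $W\le2s^{1-1/p}wy$. Flattening $a_{H^c}$ gives $C\ge wy^2d^{-2/p}$, so $W/\sqrt C\le2s^{1-1/p}d^{1/p}$.

For a second bound in this case, put $\delta'=\min\{1,\delta/h(\theta)\}\ge\delta$, with $\delta'=1$ if $\theta=0$. We have

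$$
\Delta(a)\ge h(\theta)\big(1-(1-y^p)^{1/p}\big)\ge h(\theta)\,y^p/p ,
$$

so $wy\le(p\delta')^{1/p}\le2(\delta')^{1/p}$. Playing the cube with probability $\delta'/2$ gives $C\ge\delta'/8$. Hence

$$
W/\sqrt C\le12\,s^{1-1/p}\delta^{1/p-1/2}.
$$

The quantities $n\delta$ and $s^{1-1/p}\delta^{1/p-1/2}\sqrt n$ cross at the value $(sn)^{(2p-2)/(3p-2)}$. This proves the upper bound.

For the lower bound, $\theta=0$ gives $\Psi_n\ge\min\{n,s\sqrt n/2\}$. At $\theta=e_1$, the best ball action with a given $y$ has gap between $y^p/p$ and $y^p$. Every vertex of the cube has gap at least $1/2$. Using Jensen's inequality for the second bound,

$$
W\ge(s-1)^{1-1/p}\delta^{1/p},\qquad C\le\frac\delta2+\Big(\frac{p\delta}{d-1}\Big)^{2/p}.
$$

Choosing $\delta=\min\{1,(sn)^{(2p-2)/(3p-2)}/n\}$ completes the proof. ∎

## B Supporting lemmas

**Lemma B.1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $X_t$ be predictable vectors. Let $\zeta_t$ be adapted and conditionally sub-Gaussian with variance proxy $\sigma^2$. Put $G_t=I+\sum_{t'\le t}X_{t'}X_{t'}^\top$. With probability at least $1-\beta$, for all $t$,

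$$
\Big\|\sum_{t'\le t}X_{t'}\zeta_{t'}\Big\|_{G_t^{-1}}^2\le2\sigma^2\log\frac{\sqrt{\det G_t}}{\beta}.
$$

Moreover, the following potential inequality always holds:

$$
\sum_{t\le n}\min\big\{1,\|X_t\|_{G_{t-1}^{-1}}^2\big\}\le2\log\det G_n .
$$

**Lemma B.2.** Let $X_t$ be predictable scalars, $M_t=\sum_{t'\le t}X_{t'}\eta_{t'}$ and $Q_t=\sum_{t'\le t}X_{t'}^2$. For $x,\lambda>0$,

$$
\mathbb P\big(\exists t:\ |M_t|\ge x,\ Q_t\le\lambda\big)\le2e^{-x^2/(2\lambda)}.
$$

This is Ville's inequality applied to the martingales $\exp(\pm xM_t/\lambda-x^2Q_t/(2\lambda^2))$.

**Lemma B.3.** If $X$ is hypergeometric with mean $\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

This is the multiplicative Chernoff bound. It applies to sampling without replacement by Hoeffding (1963, Theorem 4).
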